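# Why Pick–Nevanlinna? A rigidity theorem for stable classes of variograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variograms $f(|\xi-\eta|^2)$, with $f$ a complete Bernstein function, form a convex cone which is closed under harmonic means. We prove a converse. If a convex cone of variograms on $\mathbb R^d$ is closed under harmonic means and contains the pure nugget effect and the squared Euclidean distance, then all its members are of this form. The dimension is fixed, and no stationarity, isotropy or measurability is assumed. The conclusion fails if the squared distance is replaced by any smaller positive power of the distance. The proof rests on a characterization of bounded kernels of Stieltjes type by means of generalized covariances.

**Keywords:** complete Bernstein functions; generalized covariances; harmonic means; isotropy; stationarity; variograms

## 1. Introduction

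Since the work of Schoenberg [14], classes of positive definite kernels have usually been described by fixing a symmetry and then finding all kernels which possess it. Spatial statistics proceeds in the same order: stationarity and isotropy are postulated, and a permissible model is chosen afterwards; see Matheron [9] and Chilès and Delfiner [4]. Here we go in the opposite direction. We ask that a class of models be closed under some elementary operations, and we deduce the symmetry.

Let $\{Z(\xi),\xi\in\mathbb R^d\}$ be a real random field with square integrable increments. Its *variogram* is the kernel
$$\gamma(\xi,\eta)=\operatorname{Var}\bigl(Z(\xi)-Z(\eta)\bigr).$$
A real symmetric kernel which vanishes on the diagonal is a variogram, or is *permissible*, if and only if
$$-\sum_{i,j=1}^n a_i\,\gamma(\xi_i,\xi_j)\,\overline{a_j}\ge 0\qquad\text{whenever}\quad\sum_{i=1}^n a_i=0. \tag{1}$$
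We call $\gamma$ *stationary* if it depends only on $\xi-\eta$, and *isotropic* if it depends only on $|\xi-\eta|$. Neither property is part of the definition. The two simplest variograms are
$$\mathsf n(\xi,\eta):=\mathbf 1_{\{\xi\ne\eta\}},\qquad q(\xi,\eta):=|\xi-\eta|^2 .$$
The first, the *pure nugget effect*, belongs to uncorrelated noise. The second belongs to a random linear function.

Porcu and Schilling [12] singled out the class $\mathcal P$ of *Pick–Nevanlinna variograms*. These are given off the diagonal by $f(|\xi-\eta|^2)$, where $f$ is a complete Bernstein function. Building on results of Berg [2], Nakamura [11] and Uchiyama [15], they showed that $\mathcal P$ is closed under power means of orders between $-1$ and $1$, under the duality $\gamma\mapsto q/\gamma$ (for $\gamma\ne0$), and under products of special compositions. None of this holds for variograms in general. On the other hand, $\mathcal P$ is small: its members are stationary, isotropic, permissible in every dimension and analytic off the diagonal. A complete picture should tell us whether these restrictions belong to the method or to the problem.

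We show that they belong to the problem. *Every convex cone of variograms on $\mathbb R^d$ which contains $\mathsf n$ and $q$ and is closed under harmonic means is a dense subset of $\mathcal P$* (Theorem 6). This holds in each fixed dimension $d\ge1$, with no regularity assumption. Thus not a single variogram, stationary or not, can be added to $\mathcal P$ without losing its stability under sums and harmonic means.

For cones which are also invariant under changes of scale, the two special members can be replaced by the variogram of one nonzero stationary covariance which is of class $C^2$ and vanishes at infinity. The cone then lies in $\mathcal P$ after a single linear change of coordinates (Corollary 11). The exponent $2$ in $q$ is critical. For $0<\beta<2$, there are cones closed under harmonic means which contain $\mathsf n$, $|\xi-\eta|^\beta$ and non-stationary variograms (Proposition 12).

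Two earlier lines of work are close to ours. Ma [8] showed that the permissibility of a product of two exponential models, composed with a homogeneous function, forces this function to be a Euclidean seminorm; see also [12], Theorem 8. There, stationarity and homogeneity are assumed. In potential theory, Itô [6, 7] studied the uniqueness of convex cones of convolution kernels in which every nonzero $N$ has a companion $N'$ such that $N*N'$ is a prescribed kernel, for instance the Newtonian one. In our language, this concerns stationary variograms and the duality $\gamma\mapsto q/\gamma$, and the stationary case of Corollary 10(i) is in essence his. We do not assume duality, and translation invariance, which is built into convolution kernels, is for us a main part of the conclusion.

The proof has two parts. A continued fraction converts the nonlinear closure property into linear conditions: the products of a covariance with certain polynomials in $q$ must be generalized covariances, in the sense of Matheron [9], of a precise order. We then show that a bounded continuous covariance satisfies these conditions only if it is a Stieltjes function of $q$ (Theorem 7).

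Section 2 recalls the function classes which we need and proves a lemma on moment problems. Section 3 contains the rigidity theorem, its consequences and the counterexamples. Section 4 proves the characterization of kernels of Stieltjes type.

## 2. Complete Bernstein functions and generalized covariances

Apart from Lemma 3, the material of this section is standard. A function $f$ on $(0,\infty)$ is a *complete Bernstein function*, $f\in\mathcal{CBF}$, if
$$f(x)=a+bx+\int_{(0,\infty)}\frac{x}{x+s}\,\sigma(\mathrm ds), \tag{2}$$
where $a,b\ge0$ and $\sigma$ is a positive measure integrating $(1+s)^{-1}$. The functions $f(x)/x$ with $f\in\mathcal{CBF}$ are the *Stieltjes functions*; we denote their set by $\mathcal S$. The following facts can be found in [13], Chapters 2, 6 and 7.

**Theorem 1.** *The sets $\mathcal{CBF}$ and $\mathcal S$ are convex cones, closed under pointwise limits. For $f>0$, the conditions $f\in\mathcal{CBF}$, $1/f\in\mathcal S$ and $x/f(x)\in\mathcal{CBF}$ are equivalent. Every $f\in\mathcal{CBF}$ is a Bernstein function, that is,*
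$$f(x)=a+bx+\int_{(0,\infty)}(1-\mathrm e^{-tx})\,\pi(\mathrm dt) \tag{3}$$
*with $a,b\ge0$ and a positive measure $\pi$.*

Differentiating (2) gives
$$|f^{(j)}(x)|\le j!\,x^{1-j}f'(x),\qquad j\ge1,\ f\in\mathcal{CBF}. \tag{4}$$

By a *covariance* we mean a real positive definite kernel, stationary or not. If $\gamma$ is a variogram, then $\sqrt\gamma$ satisfies the triangle inequality and $\mathrm e^{-t\gamma}$ is a covariance for every $t>0$; see [3], Chapter 3. Consequently, $1/(1+\gamma)$ is a covariance, and $f(\gamma)$ is a variogram for every Bernstein function $f$. Here and below, a formula for a variogram is meant off the diagonal, the value on the diagonal being $0$.

Let $\Lambda_n$ be the space of complex measures on $\mathbb R^d$ which have finite absolute moments of all orders and annihilate all polynomials of degree at most $n$. A function $\phi$ is identified with the measure $\phi(\xi)\,\mathrm d\xi$.

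**Definition 2.** A continuous real symmetric kernel $G$ of at most polynomial growth is a *generalized covariance of order $n$* if
$$\iint G(\xi,\eta)\,\mu(\mathrm d\xi)\,\overline\mu(\mathrm d\eta)\ge0\qquad\text{for all }\mu\in\Lambda_n .$$

This is the notion of Matheron [9] without stationarity; see also Micchelli [10]. It suffices to test $\mu\in\Lambda_n\cap C_c(\mathbb R^d)$. Indeed, one may restrict $\mu$ to a large ball, mollify it, and restore the finitely many vanishing moments by adding a linear combination of fixed functions from $C_c$. The coefficients of this combination tend to zero, and the double integrals converge.

If $R$ is a polynomial in $(\xi,\eta)$ of total degree at most $2n$, then each of its monomials has degree at most $n$ in one of the two variables. Hence
$$\iint R\,\mathrm d\mu\,\mathrm d\overline\mu=0,\qquad\mu\in\Lambda_n. \tag{5}$$

Let $\mathcal M$ be the space of complex measures $\sigma$ on $[0,\infty)$ such that $\int\mathrm e^{\varepsilon\sqrt s}\,|\sigma|(\mathrm ds)<\infty$ for some $\varepsilon>0$. Two measures in $\mathcal M$ with the same moments coincide, since $z\mapsto\int\cos(z\sqrt s)\,\sigma(\mathrm ds)$ is analytic in a strip around the real axis. Finally, let $\Pi$ be the set of polynomials
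$$P(s)=\prod_{j=1}^k(s-c_j)^2,\qquad k\ge0,\quad c_1,\dots,c_k\ge0 .$$
Positivity on $\Pi$ does not make a linear functional the moment functional of a measure on $[0,\infty)$, as evaluation at $s=-1$ shows. An upper bound removes this obstacle.

**Lemma 3.** *Let $\tau\in\mathcal M$ be positive, and let $L$ be a linear functional on $\mathbb R[s]$ such that*
$$0\le L(P)\le\int P\,\mathrm d\tau\qquad\text{for all }P\in\Pi. \tag{6}$$
*Then there is a positive $\sigma\in\mathcal M$ with $L(P)=\int P\,\mathrm d\sigma$ for every polynomial $P$.*

**Proof.** Let $\mathcal L$ be the set of all functionals satisfying (6); it contains integration against $\tau$. Both $s^{2k}$ and $s^{2k}(s-1)^2$ lie in $\Pi$, and
$$2s^{2k+1}=s^{2k+2}+s^{2k}-s^{2k}(s-1)^2 .$$
Since $\tau\in\mathcal M$, there are therefore $C,r>0$ such that
$$|L(s^n)|\le C\,(2n)!\,r^{-2n},\qquad n\ge0,\ L\in\mathcal L. \tag{7}$$
Thus every $L\in\mathcal L$ extends, with norm at most $C$, to the Banach space $\mathcal A$ of power series $\sum a_ns^n$ with $\sum|a_n|(2n)!\,r^{-2n}<\infty$.

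For $0<\delta\le r/4$, put
$$\Phi(s):=\cos^2(\delta\sqrt s)=\prod_{j\ge1}\Bigl(1-\frac{4\delta^2s}{(2j-1)^2\pi^2}\Bigr)^2 .$$
The partial products $\Phi_m$ are positive multiples of members of $\Pi$. Their coefficients converge to those of $\Phi$ and are dominated by them in modulus. The $n$th coefficient of $\Phi$ has modulus at most $(2\delta)^{2n}/(2n)!$. Hence $\Phi_mP\to\Phi P$ in $\mathcal A$ for every polynomial $P$, and (6) gives
$$0\le L(\Phi P)\le\int\Phi P\,\mathrm d\tau\le\int P\,\mathrm d\tau,\qquad P\in\Pi .$$
So the formula $(TL)(P):=L(\Phi P)$ defines a map $T\colon\mathcal L\to\mathcal L$.

In $\mathcal A$ we have $\Phi=1-\delta^2s+O(\delta^4)$ and $s\Phi=s-\delta^2s^2+O(\delta^4)$. As $L(s^2)\ge0$, it follows that
$$(TL)(s)\le L(s)+C'\delta^4,\qquad (TL)(1)\ge L(1)-\delta^2L(s)-C'\delta^4,$$
with $C'$ independent of $\delta$ and of $L\in\mathcal L$. Fix $t>0$, take $\delta^2=t/N$ with $N$ large, and iterate $N$ times. We obtain
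$$\tau([0,\infty))\ge(T^NL)(1)\ge L(1)-tL(s)-C'(t^3+t^2)/N .$$
Letting first $N\to\infty$ and then $t\to\infty$ shows that $L(s)\ge0$. The same argument applies to $L(P\,\cdot)$ and $P\tau$, so $L(sP)\ge0$ for all $P\in\Pi$.

The convex cone generated by $\Pi\cup s\Pi$ is closed under multiplication and contains $s+a$ and $(s\pm a)^2+b$ for all $a,b\ge0$. By factorization, it contains every polynomial which is non-negative on $[0,\infty)$. A functional which is non-negative on all such polynomials is represented by a positive measure $\sigma$ on $[0,\infty)$; this is Stieltjes' theorem ([3], Chapter 6). By (7), $\int\cosh(\varepsilon\sqrt s)\,\sigma(\mathrm ds)<\infty$ for $\varepsilon<r$. ∎

## 3. Stable classes of variograms and their rigidity

Throughout, $d\ge1$ is fixed. It is convenient to work with half the harmonic mean, known as the *parallel sum* [1]:
$$a\parallel b:=\frac{ab}{a+b}\quad(a,b\ge0),\qquad 0\parallel0:=0 .$$

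**Definition 4.** A set $\mathcal C$ of variograms on $\mathbb R^d$ is a *stable class* if it contains $c\gamma_1$, $\gamma_1+\gamma_2$ and $\gamma_1\parallel\gamma_2$ whenever $\gamma_1,\gamma_2\in\mathcal C$ and $c>0$. All operations are pointwise.

Our starting point is the following special case of [12], Proposition 14(i).

**Proposition 5 ([12]).** *The set $\mathcal P=\{f(q):f\in\mathcal{CBF}\}$ is a stable class which contains $\mathsf n$ and $q$.*

Indeed, for nonzero $f,g\in\mathcal{CBF}$ we have $1/f+1/g\in\mathcal S$, and so $f\parallel g\in\mathcal{CBF}$. Our main result is the converse.

**Theorem 6.** *Let $\mathcal C$ be a stable class of variograms on $\mathbb R^d$ which contains $\mathsf n$ and $q$. Then for every $\gamma\in\mathcal C$ there is an $f\in\mathcal{CBF}$ such that*
$$\gamma(\xi,\eta)=f(|\xi-\eta|^2),\qquad\xi\ne\eta .$$
*Moreover, every member of $\mathcal P$ is a pointwise limit of members of $\mathcal C$. In particular, $\mathcal P$ is the only stable class which contains $\mathsf n$ and $q$ and is closed under pointwise limits.*

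The key to Theorem 6 is the following linear statement, which is proved in Section 4.

**Theorem 7.** *For a bounded continuous covariance $K$ on $\mathbb R^d$, the following are equivalent:*

(a) *for all $k\ge1$ and $c_1,\dots,c_k\ge0$, the kernel $K\prod_{j=1}^k(q+c_j)^2$ is a generalized covariance of order $2k$;*

(b) *there are a constant $a\ge0$ and a finite positive measure $\sigma$ such that*
$$K(\xi,\eta)=a+\int_{(0,\infty)}\frac{s}{|\xi-\eta|^2+s}\,\sigma(\mathrm ds).$$

To reach condition (a), we place a variogram at the end of a continued fraction of the kind familiar from electrical ladder networks. The parameters are chosen so that the ladder itself is almost invisible to measures with vanishing moments. A similar expansion underlies the flat limit of radial basis functions [5].

**Lemma 8.** *Let $\mathcal C$ be as in Theorem 6, and let $\gamma\in\mathcal C$ be continuous. Then $K=1/(1+\gamma)$ satisfies condition* (a).

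**Proof.** Fix $c_1,\dots,c_k\ge0$. For $\varepsilon>0$, put $e_j:=\varepsilon(q+c_j)$ and
$$T_j(y):=(1+y)\parallel e_j=e_j-\frac{e_j^2}{1+y+e_j},\qquad y\ge0 .$$
Define continuous kernels on all of $\mathbb R^d\times\mathbb R^d$ by
$$\Gamma:=T_k\circ\dots\circ T_1(\gamma),\qquad B:=T_k\circ\dots\circ T_2(e_1),$$
with $B=e_1$ if $k=1$. Off the diagonal, $\Gamma$ agrees with a member of $\mathcal C$. This implies
$$-\iint\Gamma(\xi,\eta)\,\phi(\xi)\overline{\phi(\eta)}\,\mathrm d\xi\,\mathrm d\eta\ge0,\qquad\phi\in\Lambda_0\cap C_c. \tag{8}$$
To see this, apply (1) to the centers of the cubes of a fine grid, with $a_i$ the integral of $\phi$ over the $i$th cube. The diagonal does not contribute in the limit, since $\sum|a_i|^2\to0$.

All error terms below are locally uniform in $(\xi,\eta)$. We have $T_1(\gamma)-e_1=-e_1^2K+O(\varepsilon^3)$ and
$$T_j(y)-T_j(y')=\frac{e_j^2\,(y-y')}{(1+y+e_j)(1+y'+e_j)} .$$
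For $j\ge2$, the arguments of $T_j$ which occur in $\Gamma$ and $B$ lie in $[0,e_{j-1}]$, so the denominator is $1+O(\varepsilon)$. Therefore
$$\Gamma=B-\varepsilon^{2k}K\prod_{j=1}^k(q+c_j)^2+O(\varepsilon^{2k+1}). \tag{9}$$

The kernel $B$ is a smooth function of $(e_1,\dots,e_k)$ near the origin. By Taylor's formula, it equals a polynomial of degree at most $2k$ in $q$, up to an error $O(\varepsilon^{2k+1})$. For $\phi\in\Lambda_{2k}\cap C_c$, this polynomial contributes nothing to (8), by (5). Insert (9) into (8), divide by $\varepsilon^{2k}$ and let $\varepsilon\to0$. This gives (a). ∎

**Proof of Theorem 6.** Let $\gamma\in\mathcal C$ be arbitrary, and put $\gamma_m:=\gamma\parallel mq\in\mathcal C$. The pseudo-metric $\sqrt{\gamma_m}$ is bounded by $\sqrt m\,|\xi-\eta|$, so $\gamma_m$ is continuous. By Lemma 8 and Theorem 7, we have $1/(1+\gamma_m)=g_m(q)$, where $g_m\in\mathcal S$ and $g_m(0+)=1$. By Theorem 1 and (2), $f_m:=1/g_m-1$ belongs to $\mathcal{CBF}$.

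Since $f_m(q)=\gamma_m\to\gamma$ pointwise, the functions $f_m$ converge pointwise on $(0,\infty)$. Their limit $f$ lies in $\mathcal{CBF}$, and $\gamma=f(q)$.

Finally, $\mathcal C$ contains $q/(q+s)=\mathsf n\parallel(q/s)$ for every $s>0$. Approximating the measure in (2) by finitely supported measures proves the assertion about limits. ∎

**Remark 9.** Lemma 8 remains true if the parallel sum is replaced by the operation $\gamma_1\,g(\gamma_2/\gamma_1)$, where $g\in C^\infty[0,\infty)$, $g\ge0$, $g(0)=0$ and $g''(0)<0$. Take $T_j(y)=(1+y)\,g(e_j/(1+y))$ and start $B$ from $g'(0)e_1$. Then (9) holds with the extra factor $(|g''(0)|/2)^k$ in its middle term. Hence the continuous members of a convex cone of variograms which contains $\mathsf n$ and $q$ and is closed under one such operation also belong to $\mathcal P$.

We turn to some consequences. The first shows that the duality of [12], Proposition 13(i), is just as restrictive as the harmonic mean, and that $\mathcal{CBF}$ is maximal as a class of functions of one variable.

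**Corollary 10.**

(i) *Let $\mathcal C$ be a convex cone of variograms which are strictly positive off the diagonal. If $\mathsf n\in\mathcal C$, and $q/\gamma\in\mathcal C$ for all $\gamma\in\mathcal C$, then $\mathcal C\subset\mathcal P$.*

(ii) *Let $\mathcal X$ be a convex cone of non-negative functions on $(0,\infty)$ which contains $1$ and $x$ and is closed under harmonic means. If $f(|\xi-\eta|^2)$ is a variogram on the real line for every $f\in\mathcal X$, then $\mathcal X\subset\mathcal{CBF}$. This applies, in particular, if $\mathcal X$ consists of Bernstein functions.*

**Proof.** For (i), observe that $q=q/\mathsf n$ and $\gamma_1\parallel\gamma_2=q/(q/\gamma_1+q/\gamma_2)$. Part (ii) is Theorem 6 for $d=1$. ∎

Families of models used in practice have a range parameter. We call $\mathcal C$ *scale invariant* if it contains $\gamma(\lambda\xi,\lambda\eta)$ for all $\gamma\in\mathcal C$ and $\lambda>0$. For such classes, one differentiable model determines the geometry of all the others.

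**Corollary 11.** *Let $\mathcal C$ be a scale invariant stable class. Suppose that it contains $C(0)-C(\xi-\eta)$, where $C\not\equiv0$ is a stationary covariance function of class $C^2$ which vanishes at infinity. Then $A:=(-\nabla^2C(0))^{1/2}$ is invertible, and every $\gamma\in\mathcal C$ has the form*
$$\gamma(\xi,\eta)=f\bigl(|A(\xi-\eta)|^2\bigr),\qquad f\in\mathcal{CBF}.$$
*Moreover, $C(u)\ge c/(1+|u|^2)$ for some $c>0$.*

**Proof.** If $F$ is the spectral measure of $C$, then $|Au|^2=\int(u\cdot\omega)^2F(\mathrm d\omega)$. So $Au=0$ implies $C(tu)=C(0)$ for all $t$, and hence $u=0$.

The pointwise limits of sequences in $\mathcal C$ form a stable class. It contains $|A(\xi-\eta)|^2$ and $\mathsf n$, because
$$\lim_{\lambda\to0}\frac{C(0)-C(\lambda u)}{\lambda^2}=\tfrac12|Au|^2,\qquad\lim_{\lambda\to\infty}\bigl(C(0)-C(\lambda u)\bigr)=C(0)\mathbf 1_{\{u\ne0\}} .$$
Now apply Theorem 6 in the coordinates $A\xi$. For the variogram of $C$ itself, (2) yields $C(u)=\int s\,(|Au|^2+s)^{-1}\sigma(\mathrm ds)$ with $\sigma\ne0$, and the lower bound follows. ∎

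The lower bound excludes three familiar families: the Gaussian model, the Matérn models with smoothness parameter greater than $1$, and all compactly supported covariances of class $C^2$. For each of these models, some finite combination of rescaled copies of its variogram, formed by positive multiples, sums and harmonic means, is not permissible.

We end this section by showing that rigidity is lost if $q$ is replaced by a variogram with a heavy spectral tail.

**Proposition 12.** *Let*
$$\rho(\xi,\eta)=\int\bigl(1-\cos(\omega\cdot(\xi-\eta))\bigr)\,\nu(\mathrm d\omega)$$
*be smooth off the diagonal, where $\nu$ is a symmetric Lévy measure with $\nu(\mathrm d\omega)\ge c(1+|\omega|)^{-m}\mathrm d\omega$ for some $c>0$ and $m>d$. Let $w$ be any smooth real symmetric kernel whose support is compact and disjoint from the diagonal. Then, for all sufficiently small $\varepsilon>0$, there is a stable class containing $\mathsf n$, $\rho$ and $\rho+\varepsilon w$.*

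**Proof.** Let $\mathcal F$ be the set of functions $F(y,z)$ on $(0,\infty)^2$ generated from $1$, $y$ and $z$ by positive multiples, sums and parallel sums. We must show that $F(\rho,\rho+\varepsilon w)$ is a variogram for all $F\in\mathcal F$, with $\varepsilon$ independent of $F$. Put $f(y):=F(y,y)$, so that $f\in\mathcal{CBF}$. Let $h(\omega):=c(1+|\omega|)^{-m}$, and for a finitely supported $\mu\in\Lambda_0$ put $\|\mu\|^2:=\int|\widehat\mu|^2h\,\mathrm d\omega$.

We first bound the unperturbed form from below. Let $(p_t)$ and $(p_t')$ be the symmetric convolution semigroups, without Gaussian part, with Lévy measures $\nu$ and $\nu-h\,\mathrm d\omega$. Let $\lambda:=\int h$. Then
$$p_t\ge t\mathrm e^{-\lambda t}\,h*p_t'\ge t\mathrm e^{-\lambda t}\kappa(t)\,h,\qquad\kappa(t):=\int(1+|\omega|)^{-m}p_t'(\mathrm d\omega).$$
The function $\kappa$ is positive and continuous, and $\kappa(t+t')\ge\kappa(t)\kappa(t')$. Hence $\kappa(t)\ge c_0^{t+1}$ for some $c_0\in(0,1]$, and $p_t\ge c_0\,t\mathrm e^{-y_0t}h$ with $y_0:=\lambda-\log c_0>0$. Since $\mathrm e^{-t\rho}=\widehat p_t(\xi-\eta)$, formula (3) gives
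$$-\iint f(\rho)\,\mathrm d\mu\,\mathrm d\overline\mu\ge c_0f'(y_0)\,\|\mu\|^2. \tag{10}$$

Next we bound the perturbation. Choose a compact interval $I\subset(0,\infty)$ which contains $y_0$ and, for all small $\varepsilon$, the values of $\rho$ and $\rho+\varepsilon w$ on $\operatorname{supp}w$. Put $\delta:=\frac12\min I$. For $y,z\in I$ and $a,b\in[1,2]$, the function $F(y+at,z+bt)$ is a complete Bernstein function of $t+\delta$. Also $F_y,F_z\ge0$. By (4),
$$|(a\partial_y+b\partial_z)^jF|\le2\,j!\,\delta^{1-j}(F_y+F_z)\qquad\text{on }I^2 .$$
The expression inside the modulus is a polynomial in $(a,b)$. So each partial derivative of $F$ of order $j\ge1$ is bounded on $I^2$ by $C_j(F_y+F_z)$. The case $j=2$ and Gronwall's inequality show that $F_y+F_z\le Cf'(y_0)$ on $I^2$. None of these constants depends on $F$.

It follows that
$$D:=F(\rho,\rho+\varepsilon w)-f(\rho)=\varepsilon w\int_0^1F_z(\rho,\rho+t\varepsilon w)\,\mathrm dt$$
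is supported in $\operatorname{supp}w$, and that each of its derivatives is $O(\varepsilon f'(y_0))$, uniformly in $F$. Thus $|\widehat D(\omega,\omega')|\le C\varepsilon f'(y_0)h(\omega)h(\omega')$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\Bigl|\iint D\,\mathrm d\mu\,\mathrm d\overline\mu\Bigr|\le C'\varepsilon f'(y_0)\,\|\mu\|^2 .$$
Together with (10), this proves (1) as soon as $C'\varepsilon\le c_0$. ∎

If $w\ne0$, then $\rho+\varepsilon w$ is not stationary. The choice $\rho=|\xi-\eta|^\beta$, $0<\beta<2$, shows that the exponent $2$ in Theorem 6 cannot be lowered. The choice of a Matérn variogram of high smoothness shows that scale invariance cannot be dropped from Corollary 11. We do not know whether Theorem 6 remains true with the geometric mean in place of the harmonic mean, or with a ball in place of $\mathbb R^d$.

## 4. Kernels of Stieltjes type

This section proves Theorem 7. The idea is that multiplication by $-q$ acts like a positive operator on the Hilbert space of the random field, and that the spectral component of $K$ at the point $s$ has to be a multiple of $1/(q+s)$.

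Until further notice, $K$ is a bounded continuous covariance satisfying (a). For a real polynomial $P$, put
$$Q_P(\mu,\mu'):=\iint P(-q(\xi,\eta))\,K(\xi,\eta)\,\mu(\mathrm d\xi)\,\overline{\mu'}(\mathrm d\eta),\qquad Q_P(\mu):=Q_P(\mu,\mu).$$
If $P\in\Pi$ has degree $n$, then the Hermitian form $Q_P$ is non-negative on $\Lambda_n$. It therefore satisfies the Cauchy–Schwarz inequality there.

Let $\mathcal D$ be the space of Schwartz functions $\psi$ whose Fourier transform $\widehat\psi(\omega)=\int\mathrm e^{-\mathrm i\omega\cdot\xi}\psi(\xi)\,\mathrm d\xi$ has compact support in $\mathbb R^d\setminus\{0\}$. This space lies in every $\Lambda_n$, and it is invariant under conjugation and under multiplication by polynomials. A continuous function of polynomial growth which annihilates $\mathcal D$ is a polynomial, since its Fourier transform is supported at the origin.

**Lemma 13.** *For every $\psi\in\mathcal D$ there is a positive $\sigma_\psi\in\mathcal M$ such that $Q_P(\psi)=\int P\,\mathrm d\sigma_\psi$ for all polynomials $P$.*

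**Proof.** By Lemma 3, it suffices to find a positive $\tau\in\mathcal M$ with $Q_P(\psi)\le\int P\,\mathrm d\tau$ for all $P\in\Pi$. For such $P$ we have $Q_P(\sum_{i=1}^l\psi_i)\le l\sum_{i=1}^lQ_P(\psi_i)$. Using a partition of unity, we may thus assume that $\widehat\psi$ is supported in a half-space $\{\omega\cdot e\ge r\}$, where $|e|=1$ and $r>0$.

For $y\in e^\perp$ and $t\in\mathbb R$, let $\mu_{y,t}$ be the image of the measure $\mathrm e^{\mathrm itv}\psi(y+ve)\,\mathrm dv$ under $v\mapsto y+ve$. The density of the latter measure has spectrum in $[r+t,\infty)$. So $\mu_{y,t}$ annihilates all polynomials if $t>-r$. Set
$$N(t):=\int_{e^\perp}Q_1(\mu_{y,t})\,(1+|y|)^d\,\mathrm dy ,$$
where for $d=1$ the integral means evaluation at $y=0$. Since $K$ is bounded, $N(t)=\int\mathrm e^{\mathrm itu}\chi(u)\,\mathrm du$ for a function $\chi$ which decreases faster than any power. Hence $N$ is smooth, all its derivatives vanish at infinity, and
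$$P(\partial_t^2)N(t)=\int_{e^\perp}Q_P(\mu_{y,t})\,(1+|y|)^d\,\mathrm dy. \tag{11}$$

Taking $P=s^{2k}$ shows that $N^{(4k)}\ge0$ on $(-r,\infty)$ for all $k$. Integrating repeatedly from $+\infty$, we get $(-1)^jN^{(j)}\ge0$ on $(-r,\infty)$ for all $j$. By Bernstein's theorem,
$$N(t)=\int_{[0,\infty)}\mathrm e^{-t\sqrt s}\,\tau_0(\mathrm ds),\qquad t>-r,$$
with a positive measure $\tau_0$. The value $t=-r/2$ shows that $\tau_0\in\mathcal M$.

Finally, $\psi=\int\mu_{y,0}\,\mathrm dy$. For $P\in\Pi$, two applications of the Cauchy–Schwarz inequality and (11) at $t=0$ give
$$Q_P(\psi)\le\Bigl(\int_{e^\perp}Q_P(\mu_{y,0})^{1/2}\,\mathrm dy\Bigr)^2\le\int_{e^\perp}\frac{\mathrm dy}{(1+|y|)^d}\cdot\int P\,\mathrm d\tau_0 .$$
So a multiple of $\tau_0$ will serve as $\tau$. ∎

The precise order in condition (a) has not been used so far. It enters in the next lemma, through the fact that $q^n$ has degree $2n$ in $\xi$, while only the moments up to order $n$ are required to vanish.

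**Lemma 14.** *For every $\psi\in\mathcal D$ and every polynomial $P$, the function $\xi\mapsto Q_P(\delta_\xi,\psi)$ is $O(|\xi|^{-m})$ at infinity for all $m$.*

**Proof.** Put $h_\psi(\xi):=Q_1(\delta_\xi,\psi)$. Expanding $P(-q)$ in powers of $\xi$ writes $Q_P(\delta_\xi,\psi)$ as a finite sum of terms $\xi^\alpha h_{\psi_\alpha}(\xi)$ with $\psi_\alpha\in\mathcal D$. It is therefore enough to treat the functions $h_\psi$.

Let $n\ge2$ be even and $H(\xi):=Q_{s^n}(\delta_\xi,\psi)$. For $|v|\le1$, the measure
$$\mu:=\sum_{j=0}^{n+1}(-1)^{n+1-j}\binom{n+1}{j}\delta_{\xi+jv}$$
lies in $\Lambda_n$. Since $K$ is bounded, $Q_{s^n}(\mu)$ is bounded independently of $\xi$ and $v$. By the Cauchy–Schwarz inequality, the differences $\Delta_v^{n+1}H(\xi)=Q_{s^n}(\mu,\psi)$ are bounded uniformly in $\xi$ and $|v|\le1$. Given $\xi\ne0$, take $v=\xi/\lceil|\xi|\rceil$ and sum $n+1$ times along the progression $0,v,2v,\dots$. As $H$ is locally bounded, this gives $H(\xi)=O(|\xi|^{n+1})$.

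On the other hand,
$$H(\xi)=|\xi|^{2n}h_\psi(\xi)+\sum_{|\alpha|<2n}\xi^\alpha h_{\psi_\alpha}(\xi),\qquad\psi_\alpha\in\mathcal D .$$
Suppose that $h_\psi=O(|\xi|^{-m})$ for all $\psi\in\mathcal D$; this is true for $m=0$. Then
$$h_\psi(\xi)=O(|\xi|^{1-n})+O(|\xi|^{-m-1}).$$
Choosing $n\ge m+2$ gives the same statement for $m+1$, and the lemma follows by induction. ∎

**Proof of Theorem 7.** Assume (b). For $K=s/(q+s)$, the kernel in (a) equals $\prod_j(c_j-s)^2\,K$ plus a polynomial of degree less than $2k$ in $q$. For constant $K$, it is a polynomial of degree at most $2k$ in $q$. So (a) follows from (5) and Fubini's theorem.

Now assume (a). We proceed in four steps.

*Step 1: the field.* Write $K(\xi,\eta)=\langle Z(\xi),Z(\eta)\rangle$, where $Z$ is a bounded continuous map into a complex Hilbert space. Put $Z(\psi):=\int Z(\xi)\psi(\xi)\,\mathrm d\xi$. Let $\mathcal H$ be the closure of $\{Z(\psi):\psi\in\mathcal D\}$, and let $Y(\xi)$ be the orthogonal projection of $Z(\xi)$ onto $\mathcal H$.

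If $v\perp\mathcal H$, then the bounded function $\langle Z(\cdot),v\rangle$ annihilates $\mathcal D$ and is therefore constant. So $Z(\xi)-Y(\xi)$ does not depend on $\xi$. Consequently, $Z(\psi)=\int Y(\xi)\psi(\xi)\,\mathrm d\xi$ for $\psi\in\mathcal D$, and
$$K(\xi,\eta)=a+\langle Y(\xi),Y(\eta)\rangle \tag{12}$$
with a constant $a\ge0$. By Lemma 14, $\langle Y(\xi),Z(\psi)\rangle=Q_1(\delta_\xi,\psi)$ tends to zero at infinity. As $Y$ is bounded,
$$Y(\xi)\to0\quad\text{weakly in }\mathcal H\text{ as }|\xi|\to\infty. \tag{13}$$

*Step 2: spectral measures.* By Lemma 13 and polarization, there are measures $\sigma_{\phi,\psi}\in\mathcal M$ such that
$$Q_P(\phi,\psi)=\int P\,\mathrm d\sigma_{\phi,\psi},\qquad\phi,\psi\in\mathcal D .$$
They are determined by their moments. So $(\phi,\psi)\mapsto\sigma_{\phi,\psi}(E)$ is a non-negative Hermitian form for every Borel set $E$. Applying the Cauchy–Schwarz inequality on each set of a partition and summing, we see that $\sigma_{\phi,\psi}$ has total variation at most $\|Z(\phi)\|\,\|Z(\psi)\|$.

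Hence $\sigma[Z(\phi),Z(\psi)]:=\sigma_{\phi,\psi}$ is well defined. It extends by continuity to a Hermitian, measure-valued form $\sigma[v,w]$ on $\mathcal H$, with $\sigma[v,v]\ge0$ and total mass $\langle v,w\rangle$. The same use of the Cauchy–Schwarz inequality gives, for all Borel functions $g$,
$$\int|g|\,\mathrm d\bigl|\sigma[v,w]\bigr|\le\|v\|\Bigl(\int|g|^2\,\mathrm d\sigma[w,w]\Bigr)^{1/2}. \tag{14}$$
In particular, $\sigma[v,Z(\psi)]\in\mathcal M$ for all $v\in\mathcal H$ and $\psi\in\mathcal D$.

*Step 3: a pointwise identity.* We claim that
$$Q_P(\delta_\xi,\psi)=\int P\,\mathrm d\sigma[Y(\xi),Z(\psi)] \tag{15}$$
for all $\xi\in\mathbb R^d$, $\psi\in\mathcal D$ and polynomials $P$. By (14), the right-hand side is a bounded linear functional of $Y(\xi)$. It is thus continuous in $\xi$, and it vanishes at infinity by (13). The left-hand side is continuous, and it vanishes at infinity by Lemma 14. Integrating either side against $\phi\in\mathcal D$ gives $Q_P(\phi,\psi)$. So the difference is a polynomial which vanishes at infinity, and (15) is proved.

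Fix $\xi$ and put $\widetilde\psi:=q(\xi,\cdot)\psi\in\mathcal D$. By the definition of $Q_P$, we have $Q_P(\delta_\xi,\widetilde\psi)=-Q_{sP}(\delta_\xi,\psi)$. By (15) and the determinacy of measures in $\mathcal M$,
$$\sigma[Y(\xi),Z(\widetilde\psi)](\mathrm ds)+s\,\sigma[Y(\xi),Z(\psi)](\mathrm ds)=0. \tag{16}$$

*Step 4: the spectral components.* For a bounded Borel set $E\subset[0,\infty)$, define the continuous kernel
$$p_E(\xi,\eta):=\int_E\bigl(|\xi-\eta|^2+s\bigr)\,\sigma[Y(\xi),Y(\eta)](\mathrm ds).$$
By (16), $\int p_E(\xi,\eta)\overline{\psi(\eta)}\,\mathrm d\eta=0$ for all $\psi\in\mathcal D$. So $p_E(\xi,\cdot)$ is a polynomial. By (13) it is $o(|\eta|^2)$, and therefore it is affine.

The kernel $\operatorname{Re}p_E$ is symmetric, hence affine in each variable. Thus
$$\operatorname{Re}p_E(\xi,\eta)=c+b\cdot(\xi+\eta)+\xi\cdot M\eta$$
with a symmetric matrix $M$. On the diagonal, $p_E(\xi,\xi)=\int_Es\,\sigma[Y(\xi),Y(\xi)](\mathrm ds)$ is bounded. This forces $M=0$ and $b=0$, so $\operatorname{Re}p_E$ equals the constant $p_E(0,0)$.

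Put $\sigma:=\sigma[Y(0),Y(0)]$, a finite positive measure. Since $E$ was arbitrary, we have shown that
$$\bigl(|\xi-\eta|^2+s\bigr)\operatorname{Re}\sigma[Y(\xi),Y(\eta)](\mathrm ds)=s\,\sigma(\mathrm ds).$$
For $\xi\ne\eta$, divide by $|\xi-\eta|^2+s$ and integrate over $[0,\infty)$. In view of (12), this gives (b) off the diagonal. By continuity, (b) holds everywhere. ∎

**Remark 15.** Boundedness is needed in Theorem 7. By (5), the non-stationary covariance $(1+\xi\cdot\eta)/(1+|\xi-\eta|^2)$ satisfies (a).

## References

[1] Anderson, W.N., Jr. and Duffin, R.J. (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.* **26** 576–594.

[2] Berg, C. (1979). The Stieltjes cone is logarithmically convex. In *Complex Analysis, Joensuu 1978. Lecture Notes in Math.* **747** 46–54. Berlin: Springer.

[3] Berg, C., Christensen, J.P.R. and Ressel, P. (1984). *Harmonic Analysis on Semigroups.* New York: Springer.

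[4] Chilès, J.-P. and Delfiner, P. (1999). *Geostatistics: Modeling Spatial Uncertainty.* New York: Wiley.

[5] Driscoll, T.A. and Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* **43** 413–422.

[6] Itô, M. (1974). Sur les cônes convexes de Riesz et les noyaux de convolution complètement sous-harmoniques. *Nagoya Math. J.* **55** 111–144.

[7] Itô, M. (1975). Sur l'unicité du cône convexe divisible constitué par de noyaux de convolution de Dirichlet. *Nagoya Math. J.* **57** 127–152.

[8] Ma, C. (2007). Why is isotropy so prevalent in spatial statistics? *Proc. Amer. Math. Soc.* **135** 865–871.

[9] Matheron, G. (1973). The intrinsic random functions and their applications. *Adv. in Appl. Probab.* **5** 439–468.

[10] Micchelli, C.A. (1986). Interpolation of scattered data: Distance matrices and conditionally positive definite functions. *Constr. Approx.* **2** 11–22.

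[11] Nakamura, Y. (1989). Classes of operator monotone functions and Stieltjes functions. In *The Gohberg Anniversary Collection, Vol. II. Oper. Theory Adv. Appl.* **41** 395–404. Basel: Birkhäuser.

[12] Porcu, E. and Schilling, R.L. (2011). From Schoenberg to Pick–Nevanlinna: Toward a complete picture of the variogram class. *Bernoulli* **17** 441–455.

[13] Schilling, R.L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. Berlin: de Gruyter.

[14] Schoenberg, I.J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* **39** 811–841.

[15] Uchiyama, M. (2006). A new majorization between functions, polynomials, and operator inequalities. *J. Funct. Anal.* **231** 221–244.
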